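# The exact remainder in the oracle inequality for estimating a fractional derivative

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate, under quadratic loss, the derivative of order $-1/2$ of a signal observed in Gaussian white noise of known level $\varepsilon$. We construct an estimator whose risk exceeds that of the projection estimator with bandwidth $W$ by at most $(\kappa+o(1))\varepsilon^2/W$ as $W\to\infty$, uniformly in the signal and in $\varepsilon$. No estimator achieves this with a smaller constant. The number $\kappa$ is a limit of finite-dimensional minimax regrets and lies between $1/9$ and $22$. The same result holds for every real order $\nu$, with $W^{2\nu}$ in place of $1/W$. For the order $-1/2$ we also show that unbiased risk estimation has remainder at most $13\varepsilon^2$, and that no data-driven bandwidth has a remainder tending to zero as $W$ grows.

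## 1 Introduction

Consider the sequence model

$$X_k=\theta_k+\varepsilon\xi_k,\qquad k=1,2,\dots,\tag{1}$$

with independent standard Gaussian errors $\xi_k$ and a known $\varepsilon>0$. The object of interest is the vector $v(\theta)$ with components $v_k=k^{\nu}\theta_k$, about which we assume only that $v(\theta)\in\ell_2$. If the $\theta_k$ are Fourier coefficients of a signal, then $v(\theta)$ represents its derivative of order $\nu$. Our main case is $\nu=-1/2$, which arises in Wicksell's problem of recovering the distribution of sphere radii from planar sections (Golubev and Enikeeva 2001).

Put $w_k=k^{2\nu}$. The projection estimator $\widehat v(W)$ has components $k^\nu X_k\mathbf 1\{k\le W\}$ and risk

$$R_\varepsilon(W,\theta)=\varepsilon^2\sum_{k\le W}w_k+\sum_{k>W}w_k\theta_k^2 .$$

For $\nu=-1/2$, Enikeeva (2004) selected the bandwidth

$$\widehat W=\arg\min_{W\in\mathbb N}U(W),\qquad U(W)=\sum_{k\le W}\frac{2\varepsilon^2-X_k^2}{k},\tag{2}$$

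and proved that, for every $\alpha\in(0,1)$,

$$\mathbf E_\theta R_\varepsilon(\widehat W,\theta)\le\frac1{1-\alpha}\min_W R_\varepsilon(W,\theta)+\frac{\varepsilon^2}{1-\alpha}\Big(\sqrt{\tfrac23}\,\pi+\frac2\alpha\Big).\tag{3}$$

Let $W^{oracle}$ minimize $R_\varepsilon(W,\theta)$. Even with the best $\alpha$, the excess over the oracle risk allowed by (3) is at least of order $\varepsilon^2\sqrt{\log W^{oracle}}$.

We reduce this excess to order $\varepsilon^2/W^{oracle}$, which is the variance of the last coordinate kept by the oracle, and we identify the best asymptotic constant. The new estimator is also adaptive minimax to the second order on Sobolev ellipsoids of smoothness $\beta>1/2$.

Section 2 gives the estimator, the results and their relation to earlier work. The lemmas are collected in Section 3, and the theorems are proved in Section 4.

## 2 Adaptive estimation

We say that an estimator $\widehat v$ *has remainder* $r:\mathbb N\to\mathbb R$ if

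$$\mathbf E_\theta\|\widehat v-v(\theta)\|^2\le R_\varepsilon(W,\theta)+\varepsilon^2r(W)\qquad\text{for all }W\in\mathbb N\text{ and all }v(\theta)\in\ell_2 .\tag{4}$$

This is an oracle inequality with leading constant one. We ask how small $r$ can be.

The answer involves the analogous problem in finite dimension with equal weights. For $Y\sim\mathcal N(\mu,I_n)$ set

$$\rho_n(\mu)=\min_{0\le j\le n}\Big(j+\sum_{k>j}\mu_k^2\Big),\qquad 
\kappa_n=\inf_\delta\sup_{\mu\in\mathbb R^n}\big\{\mathbf E\|\delta(Y)-\mu\|^2-\rho_n(\mu)\big\},$$

where the infimum is over all estimators. By Lemma 1 below, $\kappa_n$ is nondecreasing and

$$\kappa=\lim_{n\to\infty}\kappa_n\in(1/9,\,22].$$

For each $n$ we fix a rule $\delta_n$ for which the supremum above is at most $\kappa_n+1/n$.

On a set $I$ of $m$ consecutive indices we shall use two estimators of $\theta_I$. The *local rule* is $\varepsilon\delta_m(X_I/\varepsilon)$. The *Stein rule* is

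$$\Big(1-\frac{\varepsilon^2(m+m^{3/4})}{\|X_I\|^2}\Big)_+X_I .$$

Fix $\nu_0\ge1/2$, and let $i_0$ be a sufficiently large integer depending only on $\nu_0$. For a shift $u\in[0,1)$ and $i\ge i_0$ put

$$s_i=\lfloor(i+u)^{3/2}\rfloor,\qquad L_i=\lceil\log^5i\rceil,\qquad q_i=\lceil\log^4i\rceil .$$

Divide the integers in $(s_i,s_{i+1}]$ into a *probe* $T_i=(s_i,s_i+L_i]$ and a *window* $J_i=(s_i+L_i,s_{i+1}]$. Divide $J_i$ further into consecutive *cells* of length $q_i$, letting the last cell have length in $[q_i,2q_i)$. Define

$$Z_i=\mathbf 1\{\|X_{T_i}\|^2>4\varepsilon^2L_i\},\qquad 
\chi_i=(1-Z_{i+1})\prod_{\max(i_0,\,i/2)\le l\le i}Z_l .$$

Thus $\chi_i=1$ when the probes indicate that the signal ends inside $J_i$. The estimator $\widehat\theta^{\,u}$ is defined as follows:

- it equals $X_k$ for $k\le s_{i_0}$;
- on each probe it is the Stein rule;
- on a window with $\chi_i=1$ it is the local rule;
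- on a window with $\chi_i=0$ it is the Stein rule, applied to each cell separately.

Finally, we average over the shift:

$$\widetilde v_k=k^\nu\int_0^1\widehat\theta^{\,u}_k\,du .\tag{5}$$

The construction works because a probe that misleads us about the bandwidth is one on which the Stein rule beats the projection estimator. The gain there pays for the wrong decision.

**Theorem 1.** *Let $|\nu|\le\nu_0$ and $\psi(W)=W^{-1/3}\log^{10}(W+1)$. There is a constant $C$, depending only on $\nu_0$, such that the following statements hold for every $\varepsilon>0$.*

*(i) For every $v(\theta)\in\ell_2$,*

$$\mathbf E_\theta\|\widetilde v-v(\theta)\|^2\le\inf_{W\in\mathbb N}\Big\{R_\varepsilon(W,\theta)+\varepsilon^2W^{2\nu}\big(\kappa+C\psi(W)\big)\Big\}.$$

*(ii) If any estimator has remainder $r$, then for every $W\in\mathbb N$*

$$\max_{W\le V\le W+W^{1/3}}r(V)\ge W^{2\nu}\big(\kappa-C\psi(W)\big).$$

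*In particular, $\limsup_{W\to\infty}W^{-2\nu}r(W)\ge\kappa$.*

*(iii) For every $n$, $\ 0\le\kappa-\kappa_n\le Cn^{-1}\log^{10}(n+1)$.*

The estimator (5) is not a projection estimator. For $\nu=-1/2$ this is unavoidable.

**Theorem 2.** *Let $\nu=-1/2$.*

*(i) For $\widehat W$ from (2) and every $v(\theta)\in\ell_2$,*

$$\mathbf E_\theta R_\varepsilon(\widehat W,\theta)\le\min_WR_\varepsilon(W,\theta)+11\varepsilon^2,\qquad 
\mathbf E_\theta\|\widehat v(\widehat W)-v(\theta)\|^2\le\min_WR_\varepsilon(W,\theta)+13\varepsilon^2 .$$

*(ii) If $\overline W$ is any $\mathbb N$-valued statistic and $\widehat v(\overline W)$ has remainder $r$, then $\liminf_{W\to\infty}r(W)>0$.*

**Remark 1.** Let $\nu=-1/2$. The oracle risk is at least $\varepsilon^2$, so the right-hand side of (3) exceeds it by at least

$$\varepsilon^2\Big(-1+\frac2\alpha+\frac{3+\pi\sqrt{2/3}}{1-\alpha}\Big)>13.2\,\varepsilon^2 .$$

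Hence Theorem 2(i) already improves (3) for all $\alpha$, $\theta$ and $\varepsilon$. If $\theta$ has infinitely many nonzero coordinates, then $W^{oracle}\to\infty$ as $\varepsilon\to0$. Theorem 1 then bounds the excess of $\widetilde v$ over the oracle risk by $(\kappa+o(1))\varepsilon^2/W^{oracle}=o(\varepsilon^2)$.

**Remark 2.** Let $\nu=-1/2$, $\beta>1/2$ and $P>0$, and put

$$\Theta_\beta=\Big\{\theta:\sum_k(\pi k)^{2\beta}\theta_k^2\le P\Big\},\qquad W_\beta=\Big(\frac{P(2\beta+1)}{\pi^{2\beta}\varepsilon^2}\Big)^{1/(2\beta+1)}.$$

In Section 4 we prove that, with $\gamma$ denoting Euler's constant,

$$\sup_{\theta\in\Theta_\beta}\mathbf E_\theta\|\widetilde v-v(\theta)\|^2\le\varepsilon^2\Big(\log W_\beta+\gamma-\frac2{2\beta+1}+o(1)\Big),\qquad\varepsilon\to0 .\tag{6}$$

Golubev and Enikeeva (2001) showed that the minimax risk over $\Theta_\beta$ has exactly this expansion. So $\widetilde v$, which uses neither $\beta$ nor $P$, attains its term of order $\varepsilon^2$ as well as the leading one. Inequality (3) gives only the leading term.

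The earlier results closest to Theorem 1 concern equal weights, $\nu=0$. Write $R^*$ for the oracle risk. Kneip (1994) bounded the excess risk of unbiased risk estimation by a multiple of $\varepsilon\sqrt{R^*}$. Using the exponential weights of Leung and Barron (2006), Golubev (2012) reduced the excess to order $\varepsilon^2\log(2+R^*/\varepsilon^2)$. Bellec and Yang (2020) reached $C\varepsilon^2$ by $Q$-aggregation, so the finiteness of $\kappa$ is due to them.

For $\nu\ge0$, Cavalier and Golubev (2006) obtained oracle inequalities with a leading constant larger than one; see also Cavalier, Golubev, Picard, and Tsybakov (2002). Dalalyan and Salmon (2012) obtained leading constant one for unequal variances, with logarithmic factors in the remainder. We know of no earlier bound with remainder of order $\varepsilon^2W^{2\nu}$ for $\nu\ne0$. For $\nu<0$ such a bound is smaller, for large $W$, than the variance of any fixed coordinate.

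Block Stein rules with an enlarged threshold come from Cai (1999) and Cavalier and Tsybakov (2001). Dalalyan (2007) used them for second-order adaptation in a different problem. Averaging over shifts is borrowed from Coifman and Donoho (1995).

## 3 Auxiliary tools

By scaling, we take $\varepsilon=1$ from now on and write $R(W)=R_1(W,\theta)$. The letters $c$ and $C$ denote positive constants depending at most on $\nu_0$.

For a finite set of indices $I$, let $\underline w$ and $\overline w$ be the smallest and largest weights on $I$. We pass from equal to unequal weights as follows. If $a_k,b_k,d\ge0$ and $\sum_Ia_k\le\min(|I|,\sum_Ib_k)+d$, then

$$\sum_Iw_ka_k\le\overline w\sum_Ia_k\le\sum_Iw_kb_k+(\overline w-\underline w)|I|+\overline wd .\tag{7}$$

**Lemma 1.** *For every $n$, $\ 1/9<\kappa_1\le\kappa_n\le\kappa_{n+1}\le22$.*

*Proof.* Given a rule in dimension $n+1$, supply its last observation by an independent $\mathcal N(0,1)$ variable and average over that variable. Since $\rho_{n+1}(\mu,0)=\rho_n(\mu)$, this shows that $\kappa_n\le\kappa_{n+1}$.

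For $n=1$, let $\mu=2$ with probability $p=1/(1+e^2)$ and $\mu=0$ otherwise. The posterior odds of $\mu=2$ are $e^{2(Y-2)}$, so the Bayes risk is $4p\,\mathbf E(1+e^{2\xi_1})^{-1}=2p$. The prior mean of $\rho_1(\mu)$ is $p$. Hence $\kappa_1\ge p>1/9$.

For the upper bound we use exponential weights, starting from the calculation of Leung and Barron (2006). Let $\Pi_j$ be the projection on the first $j$ coordinates, $0\le j\le n$, and put

$$U_j=\|Y-\Pi_jY\|^2+2j-n,\qquad d_j=U_j-\min_lU_l,\qquad g_j=\frac{e^{-2d_j/9}}{\sum_le^{-2d_l/9}},$$

$$\delta=\sum_jg_j\Pi_jY,\qquad V_j=\|\Pi_jY-\delta\|^2 .$$

Since $\nabla g_j=\frac49g_j(\Pi_jY-\delta)$, Stein's (1981) formula gives

$$\mathbf E\|\delta-\mu\|^2=\mathbf E\sum_jg_j(U_j-V_j/9)\le\rho_n(\mu)+\mathbf E\sum_jg_j(d_j-V_j/9).$$

For $j<l$ we have $2(l-j)-d_l\le\|\Pi_lY-\Pi_jY\|^2\le2V_j+2V_l$. Therefore the intervals with centres $j$ and radii $V_j+d_j/2$ intersect pairwise, and so have a common point $z$. Using $V_j\ge|j-z|-d_j/2$, then $d_j\le\frac92\log(1/g_j)$, and then Jensen's inequality, we obtain

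$$\sum_jg_j\Big(d_j-\frac{V_j}9\Big)\le\frac{19}4\sum_jg_j\log\frac{e^{-4|j-z|/171}}{g_j}\le\frac{19}4\log\Big(1+\frac{171}2\Big)<22 .\qquad\square$$

**Lemma 2.** *There is an absolute constant $m_0$ with the following property. Let $|I|=m\ge m_0$ and $\overline w\le(1+1/m)\underline w$. Put $S=\|X_I\|^2$, and let $\mathcal R=\sum_Iw_k\mathbf E(\widehat\theta_k-\theta_k)^2$ be the risk of the Stein rule on $I$. Then*

$$\mathcal R\le\sum_Iw_k-\tfrac18\underline wm\,\mathbf P(S\le4m),\tag{8}$$

$$\mathcal R\le\sum_Iw_k\theta_k^2-\tfrac18\underline wm\,\mathbf P(S>4m)+C\overline we^{-c\sqrt m},\tag{9}$$

$$\mathcal R\le\sum_Iw_k\big(t^2+(1-t)^2\theta_k^2\big)+C\overline w\sqrt m\qquad\text{for all }t\in[0,1].\tag{10}$$

*Proof.* Put $a=m+m^{3/4}$ and $h=\min(1,a/S)$, so that $\widehat\theta_k=(1-h)X_k$. Take $m_0$ large enough that $\overline w(a+4)\le\frac54\underline wm$. By Stein's formula,

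$$\mathbf E(\widehat\theta_k-\theta_k)^2=\mathbf E\Big[1-2h+hX_k^2\Big(h+\frac4S\mathbf 1\{S>a\}\Big)\Big].\tag{11}$$

Since $hS\le a$, it follows that

$$\mathcal R\le\sum_Iw_k-\big(2\underline wm-\overline w(a+4)\big)\mathbf Eh\le\sum_Iw_k-\tfrac34\underline wm\,\mathbf Eh .$$

On $\{S\le4m\}$ we have $h\ge1/4$, which gives (8).

To prove (9), write $\|x\|_w^2=\sum_Iw_kx_k^2$ and use the identity

$$D:=\|\widehat\theta-\theta\|_w^2-\|\theta\|_w^2=(1-h)\big(\|\xi\|_w^2-h\|X\|_w^2-\|\theta\|_w^2\big).$$

If $h<1$, then $h\|X\|_w^2\ge\underline wa$. So $D\le-(1-h)\|\theta\|_w^2$ on the event $\mathcal E=\{\|\xi\|_w^2\le\underline wa\}$. On $\mathcal E\cap\{S>4m\}$ we also have $1-h\ge1/2$ and

$$\|\theta\|_w^2\ge\tfrac12\|X\|_w^2-\|\xi\|_w^2\ge\underline w(2m-a)\ge\tfrac34\underline wm .$$

Outside $\mathcal E$, both $D$ and $\underline wm$ are at most $\|\xi\|_w^2$. In all cases, therefore,

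$$D+\tfrac18\underline wm\mathbf 1\{S>4m\}\le2\overline w\|\xi_I\|^2\mathbf 1_{\mathcal E^c}.$$

For large $m_0$, the event $\mathcal E^c$ implies $\|\xi_I\|^2>m+m^{3/4}/2$, which has probability at most $e^{-c\sqrt m}$ by the Chernoff bound. The Cauchy–Schwarz inequality now gives (9).

For (10), put $f(y)=m-2ym+y^2S$. By (11), the unweighted risk is at most $\mathbf Ef(h)+4$. If $S\le m$, then $h=1$ minimizes $f$ on $[0,1]$. If $S>m$, then $f(h)-\min f=(hS-m)^2/S\le\sqrt m$. Hence, for every $t\in[0,1]$, the unweighted risk is at most

$$\mathbf Ef(1-t)+\sqrt m+4=\sum_I\big(t^2+(1-t)^2\theta_k^2\big)+\sqrt m+4 .$$

Use this for the given $t$ and for $t=1$, and apply (7). $\square$

**Lemma 3.** *Suppose that an estimator has remainder $r$. Let $W,n\in\mathbb N$ and $I=(W,W+n]$. Then*

$$r^*:=\max_{0\le j\le n}r(W+j)\ge\underline w\kappa_n-(\overline w-\underline w)n .$$

*Proof.* Write the estimator as $\widehat v_k=k^\nu\widehat\theta_k$. Let $\theta_1,\dots,\theta_W$ be independent $\mathcal N(0,\tau)$ variables, let $\theta_I=\mu$ be fixed, and let all other coordinates be zero. The average risk in the first $W$ coordinates is at least the Bayes risk $\frac\tau{1+\tau}\sum_{k\le W}w_k$.

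The observations outside $I$ are independent of $X_I$, and their law does not depend on $\mu$. Averaging $\widehat\theta_I$ over them thus defines an estimator $\delta(X_I)$ of $\mu$. Apply (4) with bandwidth $W+j$, where $j$ attains $\rho_n(\mu)$. By Jensen's inequality,

$$\underline w\,\mathbf E\|\delta-\mu\|^2\le\frac1{1+\tau}\sum_{k\le W}w_k+\overline w\rho_n(\mu)+r^* .$$

Subtract $\underline w\rho_n(\mu)$ and use $\rho_n(\mu)\le n$. Then take the supremum over $\mu$ and let $\tau\to\infty$. $\square$

The last lemma refines the two maximal inequalities used by Enikeeva (2004). Its first bound is a case of an inequality of Dubins and Schwarz (1988).

**Lemma 4.** *Let $\nu=-1/2$ and let $W_0$ minimize $R$. Put*

$$D(m)=R(m)-R(W_0),\qquad M(m)=\sum_{k\le m}\frac{\xi_k^2-1}k,\qquad G(m)=\sum_{k\le m}\frac{\theta_k\xi_k}k-\sum_{k\le W_0}\frac{\theta_k\xi_k}k .$$

*Then*

$$\mathbf E\sup_{m\ge0}M(m)\le\frac\pi{\sqrt3},\qquad\mathbf E\sup_{m\ge1}\Big\{2G(m)-\frac{D(m)}2\Big\}\le2+\frac{\pi^2}6 .$$

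*Proof.* The variables $Q_m=\max_{0\le l\le m}M(l)-M(m)$ satisfy $Q_m=(Q_{m-1}-(\xi_m^2-1)/m)_+$. Hence $\mathbf EQ_m^2\le\mathbf EQ_{m-1}^2+2/m^2$, and so $\mathbf EQ_m^2\le\pi^2/3$. Since $\mathbf E\max_{l\le m}M(l)=\mathbf EQ_m$, the first bound follows.

For $k\ge2$ we have $\theta_k^2/k=1/k+D(k-1)-D(k)$. Summing by parts and using $D\ge0$, we get for $1\le m<m'$

$$\sum_{m<k\le m'}\frac{\theta_k^2}{k^2}\le\sum_{k\ge2}\frac1{k^2}+\frac{D(m)}{m+1}.$$

Since $D(W_0)=0$, the variance $\sigma^2(m)$ of $G(m)$ is therefore at most $\pi^2/6-1+D(m)/2$, on either side of $W_0$.

As $m$ moves away from $W_0$ in either direction, $\exp(G(m)-\sigma^2(m)/2)$ is a martingale starting at one. So the supremum of $2G(m)-\sigma^2(m)$ on each side exceeds $x$ with probability at most $e^{-x/2}$. The two suprema are independent, so their maximum has mean at most $3$. This proves the second bound. $\square$

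## 4 Proofs of the main results

**Proof of Theorem 1(i).** Put $\omega_i=i^{3\nu}$. Uniformly in $u$ and $|\nu|\le\nu_0$,

$$w_k=\omega_i\big(1+O(1/i)\big),\qquad k\in T_i\cup J_i .$$

Take $i_0$ so large that, for all $i\ge i_0$, these weights lie between $\frac89\omega_i$ and $\frac98\omega_i$, that $\sqrt i\le|J_i|\le2\sqrt i$, and that Lemma 2 applies to every probe and cell. One more requirement on $i_0$ appears just before (14). The constants up to that point do not depend on $i_0$.

Suppose first that $W\ge W_1:=\lceil(i_0+1)^{3/2}\rceil$. Fix $u$, and define $j\ge i_0$ by $s_j<W\le s_{j+1}$. Then $W^{2/3}-2<j<W^{2/3}$. Let $b_k=1$ for $k\le W$ and $b_k=\theta_k^2$ for $k>W$, so that $R(W)=\sum_kw_kb_k$. For a set of indices $I$ write

$$\Delta(I)=\sum_{k\in I}w_k\big(\mathbf E(\widehat\theta^{\,u}_k-\theta_k)^2-b_k\big).$$

The indices $k\le s_{i_0}$ contribute zero. Define the probability that the $i$th probe is misleading by

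$$p_i=\mathbf P(Z_i=0)\quad(i\le j),\qquad p_i=\mathbf P(Z_i=1)\quad(i>j).$$

Let $\eta_i=C\omega_i\sqrt i\,e^{-c\log^2i}$ be a bound for the sum of the last terms in (9) over $T_i$ and the cells of $J_i$.

*The probes.* Apply (8) for $i\le j$ and (9) for $i>j$. If $W\in T_j$, also use $b_k\ge0$ on $T_j$. This gives

$$\Delta(T_i)\le-\tfrac19\omega_iL_ip_i+\eta_i\mathbf 1\{i>j\}+2\omega_iL_i\mathbf 1\{W\in T_i\}.\tag{12}$$

*The windows.* The indicator $\chi_i$ depends only on the probes, so it is independent of $X_{J_i}$. Therefore

$$\Delta(J_i)=\mathbf E\chi_i\cdot\Delta_i^{loc}+(1-\mathbf E\chi_i)\,\Delta_i^{St},$$

where $\Delta_i^{loc}$ and $\Delta_i^{St}$ are the corresponding excess risks of the local rule and of the cellwise Stein rule. By the choice of $\delta_n$ and by (7),

$$\Delta_i^{loc}\le\omega_i\big(\kappa_{|J_i|}+Ci^{-1/2}\big)\le C\omega_i .$$

For the Stein rule, apply (9) to the cells contained in $(W,\infty)$ and (8) to all other cells. At most one cell meets both $[1,W]$ and $(W,\infty)$. It lies in $J_j$ and contributes at most $3\omega_jq_j$. Hence

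$$\Delta_i^{St}\le\eta_i\mathbf 1\{i\ge j\}+3\omega_jq_j\mathbf 1\{i=j\}.$$

The definition of $\chi_i$ gives

$$\mathbf E\chi_i\le p_{i+1}\quad(i<j),\qquad\mathbf E\chi_i\le p_i\quad(i>j),\qquad1-\mathbf E\chi_j\le\sum_{l\in\Lambda}p_l,$$

where $\Lambda=\{l:\max(i_0,j/2)\le l\le j+1\}$. Consequently,

$$\Delta(J_i)\le\begin{cases}C\omega_ip_{i+1},&i<j,\\[2pt]
\omega_j\big(\kappa_{|J_j|}+Cj^{-1/2}\big)+3\omega_jq_j\sum_{l\in\Lambda}p_l+\eta_j,&i=j,\\[2pt]
C\omega_ip_i+\eta_i,&i>j.\end{cases}\tag{13}$$

*Summation.* Add (12) and (13) over $i_0\le i\le N$, where $N>j$. We have $\omega_{i-1}\le C\omega_i$, and $\omega_jq_j\le C\omega_lq_l$ for $l\in\Lambda$. So the total coefficient of each $p_i$ is at most

$$\omega_i\big(-L_i/9+Cq_i\big).$$

Since $L_i/q_i\to\infty$, this is negative for all $i\ge i_0$ once $i_0$ is large enough. Also $\sum_{i\ge j}\eta_i\le C\omega_j/j$. Letting $N\to\infty$, we obtain

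$$\Delta(\mathbb N)\le\omega_j\big(\kappa_{|J_j|}+Cj^{-1/2}+2L_j\mathbf 1\{W\in T_j\}\big).\tag{14}$$

*Averaging over the shift.* For every $u$ we have $\omega_j=W^{2\nu}(1+O(W^{-2/3}))$, $|J_j|\le2W^{1/3}$ and $L_j\le C\log^5W$. If $W\in T_j$, then $W-L_j\le(j+u)^{3/2}<W$. In that case $u$ is the fractional part of a point in a fixed interval of length at most $CW^{-1/3}\log^5W$. So the set of such $u$ has at most this measure.

Integrate (14) over $u$. By convexity of the loss,

$$\mathbf E_\theta\|\widetilde v-v(\theta)\|^2\le R(W)+W^{2\nu}\big(\kappa_{\lfloor2W^{1/3}\rfloor}+C\psi(W)\big).\tag{15}$$

For $W<W_1$ we have $R(W_1)\le R(W)+\sum_{k\le W_1}w_k$, so (15) holds for these $W$ too, with a larger $C$. Since $\kappa_n\le\kappa$, part (i) follows. $\square$

**Proof of Theorem 1(iii).** Take $\nu=0$, $n\ge6$ and $N=\lfloor n^3/16\rfloor$. Then $N\ge2n$ and $2(2N)^{1/3}\le n$. Apply Lemma 3 with $I=(N,2N]$ to the remainder in (15). This yields

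$$\kappa_{2n}\le\kappa_N\le\kappa_n+Cn^{-1}\log^{10}n .$$

Adding these inequalities for $n,2n,4n,\dots$ proves the claim for $n\ge6$. For smaller $n$ it follows from Lemma 1. $\square$

**Proof of Theorem 1(ii).** Apply Lemma 3 with $n=\lfloor W^{1/3}\rfloor$. On $(W,W+n]$ the weights are $W^{2\nu}(1+O(n/W))$. The maximum is therefore at least $W^{2\nu}(\kappa_n-Cn^2/W)$. By (iii), this is at least $W^{2\nu}(\kappa-C\psi(W))$. $\square$

**Proof of Theorem 2.** (i) In the notation of Lemma 4,

$$U(m)-U(W_0)=D(m)-M(m)+M(W_0)-2G(m).$$

As $m\to\infty$, the sequences $M(m)$ and $G(m)$ converge almost surely and $D(m)\to\infty$. So $\widehat W$ exists. From $U(\widehat W)\le U(W_0)$ we get

$$\tfrac12D(\widehat W)\le\sup_mM(m)-M(W_0)+\sup_m\{2G(m)-D(m)/2\}.$$

By Lemma 4, $\mathbf ED(\widehat W)\le2(\pi/\sqrt3+2+\pi^2/6)<11$. The loss of $\widehat v(\widehat W)$ equals $R(\widehat W)+M(\widehat W)$, and $\mathbf EM(\widehat W)\le\pi/\sqrt3<2$. This gives the second inequality.

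(ii) Put $H_m=\sum_{k\le m}1/k$. Choose $m\ge1$ with $H_m\ge r(1)+2$, and let $N\ge m$. For $\tau\in\{0,3\}$, take independent centred Gaussian $\theta_k$ with variance $\tau$ for $k\le m$, variance $1$ for $m<k\le N$, and variance $0$ for $k>N$. Denote the joint expectation by $\mathbf E_{(\tau)}$.

If $\theta_k$ has prior variance $s$, then

$$\mathbf E(\theta_k^2-\xi_k^2\mid X)=\frac{s-1}{s+1}X_k^2 .$$

Put $F=\sum_{k\le m}k^{-1}X_k^2\mathbf 1\{k>\overline W\}$. The average risk of $\widehat v(\overline W)$ in the first $N$ coordinates is then

$$H_N+\frac{\tau-1}{\tau+1}\,\mathbf E_{(\tau)}F .$$

For $\tau=0$ the prior mean of $R(1)$ is $1+H_N-H_m$. So (4) with $W=1$ gives $\mathbf E_{(0)}F\ge H_m-1-r(1)\ge1$. For $\tau=3$ we use (4) with $W=N$. Since $R(N)=H_N$, it gives $r(N)\ge\frac12\mathbf E_{(3)}F$.

The likelihood ratio of the law of $X$ for $\tau=0$ to that for $\tau=3$ is $\prod_{k\le m}2e^{-3X_k^2/8}\le2^m$. Hence $r(N)\ge2^{-m-1}$ for all $N\ge m$. $\square$

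**Proof of (6).** Now $\omega_i=i^{-3/2}$. Fix $u$, an integer $N\ge i_0$, and a nonincreasing sequence $\lambda_k\in[0,1]$.

The risk of $\widehat\theta^{\,u}$ on the indices $k\le s_N+L_N$ is at most the sum of their weights. Indeed, as in the proof of Theorem 1, a window $J_i$ with $i<N$ has excess risk at most $C\omega_i\mathbf P(Z_{i+1}=0)$. The gain (8) on $T_{i+1}$ cancels it.

The local rule on $J_i$ has risk at most $C\omega_i\sqrt i=C/i$. If $\chi_i=\chi_l=1$ with $i<l$, then $Z_{i+1}=0$ forces $l>2i$. Hence $\sum_{i\ge N}\chi_i/i\le2/N$, and the local rules with $i\ge N$ contribute at most $C/N$ in total.

On each remaining probe or cell $I$, apply (10) with $t=\max_I\lambda_k$. The last terms in (10) sum to at most $C\sum_{i\ge N}(i\log^2i)^{-1}\le C/\log N$. Replacing $t$ by $\lambda_k$ on $I$ costs at most

$$\Big(\sum_Iw_k\Big)\Big(\max_I\lambda_k^2-\min_I\lambda_k^2\Big).$$

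By monotonicity of $\lambda$, these costs sum to at most $C\sup_{i\ge N}\omega_iL_i\le C/\log N$.

Averaging over $u$ and restoring $\varepsilon$, we get

$$\mathbf E_\theta\|\widetilde v-v(\theta)\|^2\le\sum_k\frac{\varepsilon^2\lambda_k^2+(1-\lambda_k)^2\theta_k^2}k+\varepsilon^2\!\!\sum_{k\le(N+2)^{3/2}}\!\!\frac{1-\lambda_k^2}k+\frac{C\varepsilon^2}{\log N}.\tag{16}$$

Take the Pinsker-type weights $\lambda_k=\big(1-(k/W_\beta)^{\beta+1/2}\big)_+$. For $\theta\in\Theta_\beta$,

$$\sum_k\frac{(1-\lambda_k)^2\theta_k^2}k\le\frac P{\pi^{2\beta}W_\beta^{2\beta+1}}=\frac{\varepsilon^2}{2\beta+1},\qquad\sum_k\frac{\lambda_k^2}k=\log W_\beta+\gamma-\frac3{2\beta+1}+o(1).$$

For fixed $N$, the middle term of (16) is $o(\varepsilon^2)$. Letting $\varepsilon\to0$ and then $N\to\infty$ proves (6). $\square$

**Concluding remarks.** In model (1), the price of not knowing a large bandwidth is asymptotically $\kappa$ times the variance of the last retained coordinate, for every order of the derivative. We have no closed form for $\kappa$, although Theorem 1(iii) shows how fast the finite-dimensional values approach it. If $\delta_n$ is replaced by the explicit rule from Lemma 1, the same proof gives Theorem 1(i) with $22$ in place of $\kappa$. The constants $i_0$ and $C$ produced by our proof are large, so for $\nu=-1/2$ and moderate bandwidths Theorem 2(i) is the more useful bound. We have not treated the sampling model of Wicksell's problem itself.
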